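# Learning value-at-risk by reweighted least squares: convergence stops at the quartiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional value-at-risk (VaR) can be fitted by iteratively reweighted least squares (IRLS), with weight $\alpha/|e|$ on a positive residual $e$, weight $(1-\alpha)/|e|$ on a negative one, and a floor on $|e|$. We determine exactly when this algorithm converges. With two or more coefficients, it converges on every data set if and only if $1/3\le\alpha\le2/3$. It converges on all data in general position, once the floor is small enough, if and only if $1/4\le\alpha\le3/4$. Beyond the quartiles, every usual randomized network admits a smooth data distribution on which IRLS enters an attracting cycle with probability tending to one. In linear regression, an arbitrarily small contamination of any data set makes the iterates follow any prescribed closed curve forever. We also find the largest step sizes that restore the two guarantees. At the 97.5% level they are $2/39$ and $1/10$.

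**Keywords:** *Value-at-Risk, Quantile regression, Iteratively reweighted least squares, Huber loss, Randomized neural networks, Periodic orbits.*

## 1 Introduction

A randomized neural network is fast to train because its only trainable layer can be fitted by least squares. To keep this advantage for conditional VaR, Nguyen (2020, Section 5.1 and Appendix 9.5) replaces quantile regression by a sequence of weighted least squares problems, which he runs at the 97.5% confidence level. The same iteration is used by the `QuantReg` routine of the Python library statsmodels.

For the median, each of these problems minimizes an upper bound on the loss, and convergence follows. At any other level that argument fails, because a residual that changes sign has been given the weight of the wrong side. We therefore ask: **at which confidence levels does the algorithm converge, and what can it do at the others?**

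### 1.1 Training Scheme

A *data set* $\mu$ consists of observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with masses $m_i>0$, $i=1,\dots,n$. An ordinary sample has $m_i=1/n$. Whenever the algorithm is run, the $x_i$ are assumed to span $\mathbb R^p$. For a randomized network, $x_i$ is the output of the frozen layer.

Write $e_i(\beta)=y_i-x_i\cdot\beta$ for the residuals. Fix a level $\alpha\in(0,1)$ and a floor $\psi>0$. Let $c(e)=\alpha$ for $e>0$ and $c(e)=1-\alpha$ for $e<0$, with either value at $0$. Define

$$w(e)=\frac{c(e)}{\max(|e|,\psi)},\qquad \rho(e)=c(e)h(e),\qquad h(e)=\begin{cases}e^2/(2\psi),&|e|\le\psi,\\ |e|-\psi/2,&|e|>\psi.\end{cases}$$

Thus $\rho$ is the quantile Huber loss of Cannon (2011), and $\rho'(e)=w(e)e$. Put

$$L(\beta)=\sum_i m_i\rho(e_i(\beta)),\qquad g=\nabla L,\qquad H(\beta)=\sum_i m_i\,w(e_i(\beta))\,x_ix_i^T .$$

The least squares fit with weights $m_iw(e_i(\beta))$ is $\beta-H(\beta)^{-1}g(\beta)$. Allowing a step size $\eta\in(0,1]$, IRLS is the iteration

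$$\beta_{k+1}=T\beta_k,\qquad T\beta=\beta-\eta H(\beta)^{-1}g(\beta).\tag{1}$$

Nguyen's algorithm, without ridge penalty as in his extreme learning machine experiment, is the case $\eta=1$. The fixed points of $T$ are the minimizers of $L$. We say that IRLS *converges* on $\mu$ if $L(\beta_k)\to\min L$ from every starting point.

We also use $\psi=0$. Then $\rho$ is the pinball loss, and $T$ is defined where no residual vanishes. A subscript shows the floor when needed.

### 1.2 Outline and Contributions

Section 2 computes the change of the loss over one iteration and reviews earlier work. Section 3 proves convergence, Section 4 constructs cycles, and Section 5 gives explicit examples.

Let $\epsilon=\min(\alpha,1-\alpha)$. Our first contribution is the following pair of necessary and sufficient conditions, valid for every $p\ge2$.

| IRLS converges | if and only if | for $\eta=1$ | Theorems |
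|---|---|---|---|
| on every data set, for a given floor | $\eta\le 2\epsilon/(1-\epsilon)$ | $1/3\le\alpha\le2/3$ | 3.1, 4.6(i) |
| on every data set in general position, for all floors below a data-dependent bound | $\eta\le4\epsilon$ | $1/4\le\alpha\le3/4$ | 3.3, 4.6(ii) |

For $p=1$ it always converges (Theorem 3.4).

Our second contribution describes the failure when $\eta>4\epsilon$. It occurs from the least squares start, on open sets of samples, for every realization of the usual hidden layers (Theorem 4.6). In linear regression the limiting cycle can have any location and shape (Theorem 4.7).

Replacing $(y,\beta)$ by $(-y,-\beta)$ exchanges $\alpha$ and $1-\alpha$. From now on $\alpha\ge1/2$, so $\epsilon=1-\alpha$.

## 2 The Loss over One Iteration

### 2.1 Cost and Gap

**Definition 2.1** (Cost and gap). *For a residual moving from $a$ to $b$, let*

$$C(a,b)=\rho'(a)(b-a)+\eta^{-1}w(a)(b-a)^2,\qquad G(a,b)=C(a,b)-\rho(b)+\rho(a).$$

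Consider a step from $\beta$ to $\beta+\Delta$, with residuals $a_i$ before and $b_i$ after. Its total cost is

$$\sum_i m_iC(a_i,b_i)=g(\beta)\cdot\Delta+\eta^{-1}\Delta^TH(\beta)\Delta.\tag{2}$$

The IRLS step has total cost zero. Hence, for that step,

$$L(\beta)-L(T\beta)=\sum_i m_iG(a_i,b_i).\tag{3}$$

Equation (1) can also be written

$$\sum_i m_iu_ix_i=0,\qquad u_i=\rho'(a_i)+\eta^{-1}w(a_i)(b_i-a_i).\tag{4}$$

The iterates are always bounded. By Cramer's rule and the Cauchy–Binet formula, a weighted least squares fit lies in the convex hull $\Theta$ of the exact fits to $p$ observations with independent regressors (Ben-Tal & Teboulle 1990). By convexity of the distance to $\Theta$,

$$\operatorname{dist}(T\beta,\Theta)\le(1-\eta)\operatorname{dist}(\beta,\Theta)\quad\text{for every floor.}\tag{5}$$

### 2.2 The Two Thresholds

Call a move from $a$ to $b$ a *rise* if $a\le0<b$.

**Lemma 2.2** (Positive floor). *Let $\psi>0$.*

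1. *If $ab>0$, then $G(a,b)\ge\frac12w(a)(b-a)^2$.*
2. *If $\eta\le2\epsilon/\alpha$, then $G\ge0$. Moreover, if $(a_j,b_j)\to(a,b)$ and $G(a_j,b_j)\to0$, then $a=b$ or $(a,b)$ is a rise.*
3. *If $\eta>2\epsilon/\alpha$, then $G(a,b)<0$ on a nonempty open set of pairs with $-\psi<a<0<b<\psi$.*

*Proof.* For a convex function $f$ write $D_f(a,b)=f(b)-f(a)-f'(a)(b-a)$. Then $G=\eta^{-1}w(a)(b-a)^2-D_\rho$. Concavity of $t\mapsto h(\sqrt t)$ gives

$$D_h(a,b)\le\frac{(b-a)^2}{2\max(|a|,\psi)}.$$

Since $\rho''=c\,h''$ almost everywhere, $D_\rho\le\alpha D_h$. Also $D_\rho=\epsilon D_h$ when $a,b\le0$. This gives part 1 and

$$G(a,b)\ge\Big(\frac{c(a)}\eta-\frac\alpha2\Big)\frac{(b-a)^2}{\max(|a|,\psi)},$$

so $G\ge0$ when $\eta\le2\epsilon/\alpha$.

Suppose that $(a_j,b_j)\to(a,b)$ with $a\ne b$. If $a>0$, the last bound gives $\liminf G(a_j,b_j)>0$. If $a,b\le0$, continuity of $D_\rho$ gives

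$$\liminf G(a_j,b_j)\ge\epsilon\,(\eta^{-1}-\tfrac12)\,\frac{(b-a)^2}{\max(|a|,\psi)}>0.$$

This proves part 2. For part 3, fix $b\in(0,\psi)$. As $a\uparrow0$, $G(a,b)\to(\epsilon/\eta-\alpha/2)b^2/\psi<0$. □

For $\psi=0$ and $a\ne0$, direct computation gives

$$G_0(a,b)=\begin{cases}\dfrac{c(a)(b-a)^2}{\eta|a|},&ab\ge0,\\[2ex]\dfrac{c(a)(a+b)^2}{\eta|a|}+\Big(\dfrac{4c(a)}\eta-1\Big)|b|,&ab<0.\end{cases}$$

Set $G_0(0,0)=0$ and $G_0(0,b)=\infty$ for $b\ne0$. Since $4\alpha/\eta>1$, we read off the following.

**Lemma 2.3** (Zero floor). *If $\eta\le4\epsilon$, then $G_0\ge0$, and $G_0(a,b)=0$ only if $a=b$ or $a<0<b$. If $\eta>4\epsilon$, then $G_0(-1,1)<0$.*

A negative gap only allows an occasional increase of the loss, which is compatible with convergence. The work of Section 4 is to turn it into permanent failure.

### 2.3 Overview of Reweighted Least Squares

IRLS for median regression goes back to Schlossmacher (1973). For symmetric losses, the concavity argument used in Lemma 2.2 is classical (Huber 1981). Aftab & Hartley (2015) study the condition for descent, Beck (2015) gives rates, and Peng et al. (2022) prove global linear convergence under assumptions on the design. Straszak & Vishnoi (2016) and Aravkin et al. (2019) give examples of failure for symmetric IRLS. Those are caused by exact zeros or by the smoothing rule, and they concern descent methods.

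For general quantiles, Hunter & Lange (2000) obtain a descent method from symmetric weights and an additional linear term. That is a different algorithm. Asymmetric weights as in (1) are used by Schnabel & Eilers (2013) and Wang & Ding (2019). At fixed scale, (1) is also the standard algorithm for the Huber M-quantiles of Breckling & Chambers (1988). Ha et al. (2025) prove convergence of a related iteration for a single expectile and raise the question of M-quantiles. We know of no earlier sharp convergence condition for (1), and of no proof that it can cycle.

Two ideas below have antecedents. Goujaud et al. (2023) prescribe a cycle of the heavy-ball method and then solve for an objective that produces it. The proof of Theorem 3.4 follows the principle of Coppel (1955) that an interval map without 2-cycles has convergent orbits. We argue directly because $T$ is discontinuous.

## 3 Convergence Analysis

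### 3.1 Arbitrary Data

**Theorem 3.1** (Convergence on every data set). *If $\psi>0$ and $\eta\le2\epsilon/\alpha$, then IRLS converges on every data set.*

*Proof.* By (3) and Lemma 2.2, $L(\beta_k)$ is nonincreasing and $G(e_i(\beta_k),e_i(\beta_{k+1}))\to0$ for every $i$. By (5), along a subsequence $(\beta_k,\dots,\beta_{k+n+1})$ tends to some $(z_0,\dots,z_{n+1})$.

In each of these $n+1$ limiting steps, every residual stays fixed or rises. A residual that has risen is positive, so it stays fixed afterwards. Hence some step moves no residual, that is, $z_j=z_{j+1}$. Since $H$ is bounded and $g$ is continuous, (1) gives $g(z_j)=0$. Therefore $\lim L(\beta_k)=L(z_j)=\min L$. □

### 3.2 Data in General Position

For $2\epsilon/\alpha<\eta\le4\epsilon$ the gap can be negative, however small the floor. We show that on typical data such steps eventually stop.

**Definition 3.2** (General position). *A data set with $n>p$ is in general position if no $p+1$ residuals vanish at the same $\beta$, and*

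$$\det\Big((x_i)_{i\in S},\ \sum_{i\notin S}m_is_ix_i\Big)\ne0\tag{6}$$

*whenever $|S|=p-1$ and the $s_i\in\{\alpha,0,-\epsilon\}$ are not all zero.*

In particular, any $p$ regressors are then independent.

Suppose $p\ge2$ and $x_i=\varphi(\xi_i)$, where $\varphi:\mathbb R^d\to\mathbb R^p$ is analytic with linearly independent components. Then, for given masses, almost every $(\xi_i,y_i)_{i\le n}$ is in general position. To see this, fix inputs in $S$ with independent features. The function $\det((x_i)_{i\in S},\varphi(\cdot))$ vanishes at those inputs but not everywhere, so it is not constant. Hence the determinant in (6) is a nonzero analytic function of the inputs. The remaining condition excludes finitely many hyperplanes of responses.

**Theorem 3.3** (Convergence for a small floor). *Let $\eta\le4\epsilon$ and let $\mu$ be in general position. There is $\psi_0>0$ such that IRLS converges on $\mu$ for every $\psi\in(0,\psi_0)$.*

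*Proof.* A *vertex* is a point at which $p$ residuals vanish. There are finitely many. By (5), we may work in the closed unit neighbourhood of $\Theta$, which is compact, is invariant, and is entered by every orbit.

**A. Limit steps.** Call $(\beta,\beta')$ a *limit step* if it is a limit of pairs $(\beta^j,T_{\psi_j}\beta^j)$ with $\psi_j\to0$.

If $(a_j,b_j)\to(a,b)$, then $\liminf G_{\psi_j}(a_j,b_j)\ge G_0(a,b)$. For $a\ne0$ this is continuity. For $a=0$ it holds because the weight tends to infinity and $D_\rho(a_j,b_j)\le|b_j-a_j|$. Thus (3) gives

$$L_0(\beta)-L_0(\beta')\ge\sum_i m_iG_0(e_i(\beta),e_i(\beta'))\ge0.\tag{7}$$

In particular, zero residuals stay zero, so a limit step from a vertex does not move.

Conversely, suppose $\beta'=\beta$, and let $S_0$ index the zero residuals. Passing to the limit in (4) gives

$$\sum_{i\notin S_0}m_i\rho_0'(e_i(\beta))x_i\in\operatorname{span}\{x_i:i\in S_0\}.$$

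If $|S_0|<p$, enlarging $S_0$ to $p-1$ indices contradicts (6). So $\beta$ is a vertex.

Now take $n+1$ consecutive limit steps along which $L_0$ is constant. By (7) and Lemma 2.3, the set of zero residuals never changes and each residual moves at most once. One step therefore does not move, and the starting point is a vertex.

Write $F=T^{n+1}$. By compactness, for every $\delta>0$ there are $\theta(\delta)>0$ and $\delta'\in(0,\delta)$ such that, for all small $\psi$:

- (a) $L_0(F\beta)\le L_0(\beta)-\theta(\delta)$ whenever $\beta$ is at distance at least $\delta$ from all vertices;
- (b) an orbit starting within $\delta'$ of a vertex stays within $\delta$ of it for $n+1$ steps.

**B. Every orbit settles near one vertex.** Fix $\delta$ so small that the $\delta$-balls around the vertices are disjoint. Take $\delta_1=\delta'$ from (b) and $\theta=\theta(\delta_1)$ from (a). By (b), choose $\delta_2<\delta_1$ such that, when $\beta$ is within $\delta_2$ of a vertex $z$, both $L_0(\beta)$ and $L_0(F\beta)$ are within $\theta/3$ of $L_0(z)$. Let $\psi$ be small enough for these statements and for (a) at radius $\delta_2$.

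Every $F$-orbit then visits the $\delta_2$-balls infinitely often. Consider consecutive visits, to the balls of $z$ and $z'$. If the $F$-orbit stays in the union of the $\delta_1$-balls in between, then $z'=z$. Otherwise

$$L_0(z')\le L_0(z)+2\theta/3-\theta<L_0(z).$$

The second case occurs only finitely often. So every $T$-orbit eventually stays within $\delta$ of one vertex $z$.

**C. The signs freeze.** Let $S$ index the $p$ zero residuals at $z$. For $i\notin S$ and small $\delta$, the residual keeps its sign, and $u_i=\rho_0'(e_i(z))+O(\delta)$ uniformly in small $\psi$. By (4), $u_i=\bar u_i+O(\delta)$ for $i\in S$, where

$$\sum_{i\in S}m_i\bar u_ix_i=-\sum_{i\notin S}m_i\rho_0'(e_i(z))x_i .$$

By (6), every $\bar u_i$ is nonzero. Let $\sigma_i$ be its sign. We may assume that $\delta$ was chosen so that $\sigma_iu_i\ge|\bar u_i|/2$ at every vertex. The definition of $u_i$ gives $b_i=(1-\eta)a_i+\eta u_i/w(a_i)$, and $1/w\ge\psi$. Hence

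$$\sigma_ib_i\ge(1-\eta)\sigma_ia_i+\eta\psi|\bar u_i|/2 .$$

So all residuals eventually have constant nonzero signs. From then on, (3) and Lemma 2.2(1) show that $L$ is nonincreasing and that $\beta_{k+1}-\beta_k\to0$. By (1), $g(\beta_k)\to0$. As the orbit is bounded and $L$ is convex, $L(\beta_k)\to\min L$. □

### 3.3 A Single Coefficient

**Theorem 3.4** (Convergence for $p=1$). *If $p=1$, then IRLS converges for every data set, level, step size and positive floor.*

*Proof.* Let $l=\liminf\beta_k$ and $r=\limsup\beta_k$. If $l=r$, then (1) gives $g(r)=0$ and we are done.

Suppose $l<r$. For large $j$, choose times $k_j\to\infty$ with $\beta_{k_j}<r-1/j\le\beta_{k_j+1}$. Along a subsequence, $\beta_{k_j}\to a\in[l,r]$, the weights tend to some $w_i^a>0$, and $H(\beta_{k_j})\to H^a$. Downward crossings of $l+1/j$ give $b$, $w_i^b$ and $H^b$ in the same way. Then

$$\eta g(a)=-H^a(r-a)\le0,\qquad \eta g(b)=H^b(b-l)\ge0.$$

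If $b\le a$, monotonicity forces $g=0$ on $[b,a]$, so $a=r$ and $b=l$. Then $\beta_{k_j}\in(l,r)$ is a fixed point for large $j$, a contradiction.

If $a<b$, then $g(a)+H^a(b-a)\le0\le g(b)+H^b(a-b)$, because $\eta\le1$. Subtract these two expressions and multiply by $b-a$. With $A_i=e_i(a)$ and $B_i=e_i(b)$, we get

$$\sum_i m_iw_i^aw_i^b\,(B_i-A_i)\Big(\frac{B_i}{w_i^b}-\frac{A_i}{w_i^a}\Big)\le0 .$$

The two quotients are the values at $B_i$ and $A_i$ of the continuous, strictly increasing function $e/w(e)$. So the sum is positive, again a contradiction. □

## 4 Attracting Cycles

We now let $p\ge2$ and require all regressors to have the form $x=\varphi(\xi)$, for a fixed feature map $\varphi$.

**Assumption 1.** *The map $\varphi:\mathbb R^d\to\mathbb R^p$ is continuous and has linearly independent components. It is analytic on each of finitely many connected open sets, called pieces, whose union is dense. If there is more than one piece, $\varphi$ has no zero.*

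This covers unrestricted regressors, $\varphi(\xi)=\xi$, and linear regression with intercept, $\varphi(\xi)=(1,\xi)$. After redundant units are removed, it covers every realization of a Sigmoid, Softplus, ReLU or ELU hidden layer with an output bias. It also covers Gaussian, inverse quadratic and multiquadric radial basis networks. We write $f_v=v\cdot\varphi$.

A point $\beta$ is *regular* if no residual equals $0$ or $\pm\psi$. The map $T$ is smooth near regular points.

**Definition 4.1** (Trap). *A data set is a trap with cycle $\beta_0,\dots,\beta_{K-1}$, where $K\ge2$, if these points are distinct and regular, $\beta_0$ is the least squares fit with weights $m_i$, and*

$$T\beta_k=\beta_{k+1},\qquad DT(\beta_k)=0\qquad(k\bmod K).$$

**Lemma 4.2** (Stability of traps). *Let $\mu$ be a trap, normalized to total mass one. There is $r>0$ with the following property. Suppose that a data set is carried by the $r$-balls around the observations $(\xi_i,y_i)$ of $\mu$, and gives each ball a mass within $r$ of $m_i$. Then IRLS, started at least squares, tends to an attracting cycle of period $K$ that contains no minimizer. This cycle tends to the original one as $r\to0$.*

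*If $\mu$ is a trap for $\psi=0$, this holds simultaneously for all floors below some $\psi_1>0$.*

*Proof.* Merge repeated observations. Choose small disjoint closed balls $B_k$ of equal radius around the $\beta_k$, consisting of regular points, on which $\|DT\|\le1/4$. On these balls, $g$, $H$ and their derivatives are integrals against the data of functions that are continuous near the observations of $\mu$.

So, for small $r$, the perturbed map sends $B_k$ into $B_{k+1}$ with Lipschitz constant at most $1/2$, and the perturbed least squares fit lies in $B_0$. Apply the contraction principle to $T^K$. The balls contain no fixed point, hence no minimizer. For $\psi=0$, all residuals on these balls are bounded away from zero, so a small floor changes nothing. □

### 4.1 Prescribing the Iterates

An observation with tiny mass and tiny residual barely affects $g$, but it can have a large effect on $H$. We use such observations to steer the iteration.

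A step from a regular point is *admissible* if its total cost (2) is negative. This is an open condition on both endpoints.

A direction $\Delta\ne0$ is *steerable* if the vectors $(x\cdot\Delta)x$, $x\in\varphi(\mathbb R^d)$, generate a convex cone whose closure is the half-space $\{z:z\cdot\Delta\ge0\}$. For $\varphi(\xi)=(1,\xi)$ every direction is steerable: given $z$ with $z\cdot\Delta>0$ and $z_1\ne0$, take $x=z/z_1$.

Points $\beta_k$ are *separated* if, for $k\ne l$, $f_{\beta_k-\beta_l}$ vanishes identically on no piece. This excludes finitely many proper linear conditions, so it can be achieved by an arbitrarily small perturbation.

**Lemma 4.3** (Steering). *Let $\psi=0$, or let $\psi>0$ and $\varphi(\xi)=\xi$. Let $\beta_0,\dots,\beta_{K-1}$ be separated. Suppose that every step $\Delta_k=\beta_{k+1}-\beta_k$, $k\bmod K$, is steerable and admissible for $\mu$. Then there are data sets $\nu$, with $\int(1+|x|)\,d\nu$ arbitrarily small, such that $\mu+\nu$ is a trap with this cycle.*

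*Proof.* Let $F_k$ and $M_k$ be the value and the derivative at $\beta_k$ of

$$\beta\mapsto\eta g(\beta)+H(\beta)(\beta_{k+1}-\beta),$$

and let $N=\sum_im_ie_i(\beta_0)x_i$. When $H$ is invertible, the displayed function equals $H(\beta)(\beta_{k+1}-T\beta)$. So we need $F_k=0$, $M_k=0$ and $N=0$. These quantities are additive in the data. Each observation contributes a multiple of $xx^T$ to $M_k$, so $M_k$ lies in $E=\operatorname{span}\{xx^T:x\in\varphi(\mathbb R^d)\}$.

**A. Choice of regressors.** By separation, the features $x$ with $x\cdot(\beta_k-\beta_l)\ne0$ for all $k\ne l$ are dense in $\varphi(\mathbb R^d)$. Admissibility says that $-F_k(\mu)\cdot\Delta_k>0$. A convex cone and its closure have the same interior. We can therefore choose finitely many such features $x^j$ with two properties:

- the matrices $x^j(x^j)^T$ span $E$;
- for every $k$, $-F_k(\mu)$ is interior to the cone generated by the vectors $(x^j\cdot\Delta_k)x^j$.

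In particular, the $x^j$ span $\mathbb R^p$.

**B. Added observations.** First let $\psi=0$, and let $\delta>0$ be small. For each $k$ and $j$, add two observations with regressor $x^j$. Give them residuals $+\delta$ and $-\delta$ at $\beta_k$, and respective masses

$$\frac{\delta(P_{kj}+\delta Q_{kj})}{2\alpha},\qquad\frac{\delta(P_{kj}-\delta Q_{kj})}{2\epsilon},$$

where $P_{kj}$ and $Q_{kj}$ are unknowns. Near $\beta_k$, with $s=x^j\cdot(\beta-\beta_k)$, this pair adds to $H$ the matrix

$$\frac\delta2\Big(\frac{P_{kj}+\delta Q_{kj}}{\delta-s}+\frac{P_{kj}-\delta Q_{kj}}{\delta+s}\Big)x^j(x^j)^T .$$

At $s=0$ the scalar factor has value $P_{kj}$ and derivative $Q_{kj}$. Near every $\beta_l$, the contribution of the pair to $g$ is constant and $O(\delta)$. For $l\ne k$ its residuals at $\beta_l$ stay away from zero, so its contributions to $H$ and $DH$ there are $O(\delta)$.

If $\psi>0$, replace each of these observations $(x,y)$, of mass $m$, by $(Rx,Ry)$ with mass $m/R$, where $R=1+2\psi/\delta$. For small $\delta$ the floor is then inactive for them near every $\beta_l$, and their contributions to $g$ and $H$ are those just computed.

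Finally, for each $j$ add two observations with regressor $x^j$, residuals $\pm1/\delta$ at $\beta_0$, and masses $\delta U_j^\pm$. They add $(U_j^+-U_j^-)x^j$ to $N$, and $O(\delta)$ to each $F_k$ and $M_k$.

**C. Solving for the masses.** The required equations form a linear system in $(P,Q,U)$. As $\delta\to0$, its coefficients tend to those of

$$\begin{aligned}\sum_jP_{kj}(x^j\cdot\Delta_k)x^j&=-F_k(\mu),\\ \sum_j\big(Q_{kj}(x^j\cdot\Delta_k)-P_{kj}\big)x^j(x^j)^T&=-M_k(\mu),\\ \Lambda P+\sum_j(U_j^+-U_j^-)x^j&=-N(\mu).\end{aligned}$$

Here $\Lambda$ is a fixed linear map, since $R\delta\to2\psi$. It is zero when $\psi=0$.

This system is block triangular. By part A, its left side is onto $(\mathbb R^p\times E)^K\times\mathbb R^p$, and it has a solution with all $P_{kj}>0$ and $U_j^\pm>0$. Surjectivity gives a nearby solution for every small $\delta$. Its masses are positive, the $\beta_k$ remain regular, and $\int(1+|x|)\,d\nu=O(\delta)$. □

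**Lemma 4.4** (Steerable directions). *Under Assumption 1, there is a nonempty open set of steerable directions $v$, invariant under nonzero scaling, for which $v^\perp$ is spanned by feature vectors.*

*Proof.* Let $V_i$ be the span of the features on the $i$-th piece, and let $W_i=V_1+\dots+V_i$. Let $W_0$ be a line in $V_1$. The closures of the pieces cover the connected space $\mathbb R^d$. Order them so that each closure after the first meets an earlier one. The feature at a common point is nonzero, so $V_i\cap W_{i-1}\ne\{0\}$ for all $i$.

Call a nonzero linear form $v$ on $W_i$ *good* if the first $i$ pieces contain $\dim W_i-1$ open balls such that $f_v$ takes both signs on each ball, and any choice of one point per ball has independent features. This is an open condition, invariant under nonzero scaling. Every nonzero form on $W_0$ is good.

Take a good form on $W_{i-1}$, and perturb it so that it does not vanish identically on $V_i\cap W_{i-1}$. Choose points of the $i$-th piece whose features complete a basis of $W_{i-1}$ to one of $W_i$. Around them choose small balls on which this remains true. Extend the form by zero on the features of the centres. Then $f_v$ is analytic and not identically zero on the piece, so it is nonzero at some point of each new ball. Replace the zero value at each centre by a small value of the opposite sign. The result is a good form on $W_i$.

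By induction there is a good $v$ on $\mathbb R^p$. In each of its $p-1$ balls the zero set of $f_v$ is nowhere dense. By connectedness, some point of the ball lies in the closures of both $\{f_v>0\}$ and $\{f_v<0\}$. The features of these points form a basis of $v^\perp$, and they belong with both signs to the closed cone generated by the vectors $(x\cdot v)x$. That cone also contains a vector $z$ with $z\cdot v>0$, so it is the whole half-space. □

### 4.2 Sharpness of the Thresholds

**Lemma 4.5** (A loop of negative cost). *Suppose that $\psi=0$ and $\eta>4\epsilon$, or that $\psi>0$ and $\eta>2\epsilon/\alpha$. There are distinct numbers $a_0,\dots,a_{K-1}\notin\{0,\pm\psi\}$, of both signs, such that the costs $C_k=C(a_k,a_{k+1})$, $k\bmod K$, have average $\bar C<0$.*

*Proof.* Around a loop, the sum of the costs equals the sum of the gaps. Jump from $a<0$ to $b>0$ with $G(a,b)<0$, then return to $a$ in $J$ equal steps. By convexity of $\rho$, a step of length $t$ from $e$ has gap at most $\eta^{-1}w(e)t^2$.

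For $\psi>0$, use Lemma 2.2(3) with $a/b$ irrational, so that the return avoids zero. Its total gap is at most $O(1/J)$.

For $\psi=0$, take $(a,b)=(-1,1)$ and $J$ odd. The return visits odd multiples of $1/J$, so its total gap is at most $O(\log J/J)$.

In both cases the sum around the loop is negative for large $J$. □

**Theorem 4.6** (Non-convergence). *Let $p\ge2$.*

(i) *If $\eta>2\epsilon/\alpha$, then for every $\psi>0$ there is a trap with unrestricted regressors.*

(ii) *If $\eta>4\epsilon$, then for every $\varphi$ satisfying Assumption 1 there is a data set that is a trap for all sufficiently small floors.*

*In both cases, for every large $n$, IRLS started at least squares tends to a nontrivial attracting cycle on a nonempty open set of ordinary samples of size $n$. There is also a law of $(\xi,Y)$ with a smooth, compactly supported density under which this happens, for i.i.d. samples, with probability at least $1-c_1e^{-c_2n}$, for constants $c_1,c_2>0$. In case (ii), the open set, the law and the constants do not depend on the small floor.*

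*Proof.* In case (ii) work with $\psi=0$. Take the loop of Lemma 4.5 and a direction $v$ from Lemma 4.4. Choose features $x'\ne0$ and $x$ with $x'\cdot v=0$ and, after rescaling $v$, with $x\cdot v=-1$. They are independent, so some $t$ satisfies $x\cdot t=0$ and $x'\cdot t=1$.

Let $\mu$ consist of $(x,0)$ with small mass $m$, and $(x',\psi+1)$ with mass one. Define

$$\beta_k=a_kv+mr_kt,\qquad r_0=0,\qquad r_{k+1}=r_k+(C_k-\bar C)/\alpha .$$

This sequence is $K$-periodic. The two residuals at $\beta_k$ are $a_k$ and $\psi+1-mr_k$. The total cost of step $k$ is therefore

$$mC_k-\alpha m(r_{k+1}-r_k)+O(m^2)=m\bar C+O(m^2)<0.$$

The direction of the step is $(a_{k+1}-a_k)v+O(m)$, which lies in the open set of Lemma 4.4. Perturb the points to separate them, and apply Lemma 4.3. This gives the trap.

The statement on open sets follows from Lemma 4.2. For the last statement, replace each observation of the normalized trap by a smooth bump of the same mass inside its $r$-ball. Then apply Hoeffding's inequality to the empirical mass of each ball. □

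For analytic $\varphi$, the open set in (ii) contains samples in general position. This completes the proof of the table in Section 1.2.

Multiplying all responses by a large constant rescales the cycle and its residuals. So failure for $\eta>4\epsilon$ also occurs at any prescribed floor, and under any bounded schedule of floors.

### 4.3 Cycles of Arbitrary Shape

Each turn of the loop in Lemma 4.5 has negative cost, which can pay for a small uphill move in another direction. Repeating the loop lets the iterates climb as far as we like.

**Theorem 4.7** (IRLS can follow any closed curve). *Let $\eta>4\epsilon$, $p\ge2$ and $\varphi(\xi)=(1,\xi)$. Take any data set $\mu$, any continuous closed curve $\gamma:[0,1]\to\mathbb R^p$ and any $\zeta>0$. There is a data set $\nu$ with $\int(1+|x|)\,d\nu<\zeta$ such that $\mu+\nu$ is a trap for all small floors, and its cycle follows $\gamma$ in the following sense. For some $0=t_0\le\dots\le t_K=1$,*

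$$|\beta_k-\gamma(t)|<\zeta\qquad\text{for all }t\in[t_k,t_{k+1}].$$

*Proof.* Work with $\psi=0$. All directions are steerable. By Lemma 4.3, it suffices to build a closed chain of admissible steps that follows $\gamma$, after an arbitrarily small addition to the data. Each modification of the path below can be made arbitrarily small in the sense of the statement.

The hyperplanes $\{e_i=0\}$ cut $\mathbb R^p$ into open convex cells, separated by relatively open facets of dimension $p-1\ge1$. The loss is affine on each cell and facet. Add one observation of small generic mass, with a generic regressor and a very large response. In a large ball containing $\gamma$, this adds a small affine function to $L$. We may therefore assume that $L$ is nonconstant on every cell and facet in that ball. Fix a feature $x$ that is parallel to none of the finitely many cell gradients.

**A. Descending and crossing.** Consider a segment inside a cell, with displacement $\Delta$ and $g\cdot\Delta<0$. Split it into $J$ equal steps. Each has cost $g\cdot\Delta/J+O(J^{-2})$, so all are admissible for large $J$.

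Next let $z$ lie on a facet with normal $\mathbf n$, and let $t$ be a tangent direction with $\partial_tL<0$. For small $s>0$, consider the step from $z-s^2\mathbf n$ to $z+s^2\mathbf n+st$. An observation whose residual vanishes on the facet has initial residual and increment both of exact order $s^2$, so it costs $O(s^2)$. The other observations together cost $s\,\partial_tL+O(s^2)$. The step is thus admissible. Every facet can be crossed in either direction, near any of its points.

**B. A skeleton.** Approximate $\gamma$ by a closed polygon that meets the hyperplanes only transversally and in facets. Replace each crossing by a step from part A. The rest of the path consists of segments inside cells.

In a cell with gradient $g$, choose $t$ with $x\cdot t=0$ and $g\cdot t=1$. Call a segment in the direction $t$ a *climb*. Any displacement can be written as

$$\Delta=\tfrac12(\Delta-At)+At+\tfrac12(\Delta-At),\qquad A>\max(0,g\cdot\Delta),$$

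that is, as a descent, a climb and a descent. Repeating a scaled-down copy of this pattern replaces each segment by a fine zigzag inside its cell. Subdivide the descents by part A.

We now have a finite closed sequence of admissible steps and climbs. Each climb is preceded and followed by an admissible step in the same cell. Perturb the points, translating the two ends of each climb together, so that $x\cdot\beta$ takes distinct values except at the two ends of a climb. Each climb then lies in its own hyperplane $\Pi=\{x\cdot\beta=\text{const}\}$. These hyperplanes are parallel and contain no other point of the sequence.

For a climb from $z$ to $z'$, insert a point $z''$ on the following step. Take it so close to $z'$ that $[z',z'']$ meets no other hyperplane $\Pi$, and that the rest of the step, from $z''$, is admissible.

Now add, for each climb, the observation $(x,x\cdot z)$ with mass $m$. Take $m$ so small that the admissible steps starting off the hyperplanes $\Pi$ remain admissible. Gradients change by $O(m)$, so we may also assume that they keep the signs of their products with each $t$ and each $z''-z'$.

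**C. Climbing.** Fix a climb from $z$ to $z'$. Near it, the loss of all observations other than its own has a constant gradient $g'$, with $g'\cdot t>0$. Rescale $t$ so that $g'\cdot t=1$. Since $x\cdot t=0$, the vectors $x$ and $g'$ are independent. Choose $v$ with $x\cdot v=-1$ and $g'\cdot v=0$.

Extend the loop of Lemma 4.5 periodically. For small $s>0$ put

$$z_k=z+s(a_kv+r_kt),\qquad r_0=0,\qquad r_{k+1}=r_k-m(C_k-\bar C/2).$$

The residual of the climb's own observation at $z_k$ is $sa_k$. For $\psi=0$ the cost $C$ is positively homogeneous of degree one. So, uniformly along the climb, the step from $z_k$ to $z_{k+1}$ has total cost

$$smC_k+s(r_{k+1}-r_k)+O(s^2)=sm\bar C/2+O(s^2)<0 .$$

Meanwhile $r_k$ increases by $m|\bar C|/2$ per step on average. We can therefore stop at a point $z_k=z'+O(s)$, on the same side of $\Pi$ as $z''$, because the loop takes both signs.

For small $s$, the segment from this point to $z''$ is a descent inside one cell of the enlarged data set. Part A splits it into admissible steps. The step that arrived at $z$ remains admissible when its endpoint is moved to $z_0$.

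Doing this for every climb gives the required closed chain. Perturb its points to separate them, and apply Lemma 4.3. □

**Remark 4.8.** *Suppose that the pinball loss of $\mu$ has a unique minimizer $\beta^\star$. Being polyhedral, it grows at least linearly away from $\beta^\star$, while the loss of $\nu$ is $\zeta$-Lipschitz. So for small $\zeta$ the exact quantile regression fit of $\mu+\nu$ is still $\beta^\star$. The contamination leaves the solution unchanged, yet IRLS follows $\gamma$, which may be arbitrarily far away.*

## 5 Case Studies

Take $\eta=1$ and $\psi=0$, so that $C(a,b)=w(a)\,b\,(b-a)$.

### 5.1 VaR at 97.5%

The loop $-1\to-5\to16\to8\to-1$ has total cost

$$\tfrac1{40}\,(20+67.2-156+43.875)<0 .$$

By the proof of Theorem 4.6, every feature map satisfying Assumption 1 has a trap of period four at this level. The guarantee of Theorem 3.3 holds exactly for $\eta\le1/10$, and that of Theorem 3.1 exactly for $\eta\le2/39$.

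### 5.2 VaR at 99%

Here is a cycle that can be checked without Section 4. Let $\beta_0,\beta_1,\beta_2$ be the vertices of a triangle in $\mathbb R^2$. With unrestricted regressors, an observation is determined by its three residuals $(a_0,a_1,a_2)$ at these points. With indices modulo 3, put

$$S_j=100\sum_k w(a_k)\,a_{k+1}\,a_{k+j}.$$

| Residuals | $S_1-S_0$ | $S_2-S_0$ | Ratio |
|---|---|---|---|
| $(-1,10,5)$ | $-18.7$ | $-583.5$ | $31.2\ldots$ |
| $(-1,-1,-2)$ | $1.5$ | $0.5$ | $1/3$ |
| $(-1,-10^4,-4\cdot10^5)$ | $\approx1.1559\cdot10^8$ | $\approx3.9996\cdot10^9$ | $34.6\ldots$ |

The first ratio lies between the other two. So the three rows can be given positive masses for which both columns of differences sum to zero. Include the three cyclic rotations of each row, with that row's mass.

For each $k$, the affine function $\beta\mapsto\sum_im_iw(e_i(\beta_k))\,e_i(\beta_{k+1})\,e_i(\beta)$ then takes the same value at the three vertices. Its gradient therefore vanishes, which is (4). These nine observations make IRLS cycle with period three for every floor $\psi\le1$.

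We do not claim that this particular cycle attracts. Its first row is a loop of negative cost, however, so the proof of Theorem 4.6 also gives attracting cycles of period three.

## 6 Conclusion

Undamped reweighted least squares for quantile regression converges on all data exactly between the tertiles. With a small floor, it converges on data in general position exactly between the quartiles. The confidence levels used for VaR lie far outside both ranges. At those levels, the step size $2\epsilon/(1-\epsilon)$ restores convergence on all data, and no larger constant step in $(0,1]$ does.

Our counterexamples are constructed, and their basins of attraction may be small. They do not show how often cycles arise on a given financial model, nor that cycles explain the errors reported by Nguyen (2020). The counterexample between the two thresholds also uses unrestricted regressors, whereas beyond the quartiles the hidden layer may be fixed in advance.
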